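\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conclusion}[theorem]{Conclusion}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Expected Improvement In Random Search:\\
A Short Proof Of The Estimator Theorem And A Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random search tunes a model by training it with independently drawn hyperparameters and keeping the best result. Navon and Bronstein proposed an estimator for the accuracy that one more trial is expected to add after $k$ trials. Their main theorem bounds its error by $6\sqrt{(\log k)/k}$ with probability at least $1-1/\sqrt{k}$. We prove this theorem in a few lines, with the smaller error $1/\sqrt{k}$, from a geometric sum and Markov's inequality. The proof never compares the empirical distribution with the true one. Two short additional arguments show that the optimal worst-case error has order $(\log k)/k$ at this confidence level, and order $1/k$ in the mean.
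\end{abstract}

\section{Introduction}

Every trial of a random hyperparameter search \citep{bergstra} costs a training run, so it is useful to know what the next trial is likely to be worth. \citet{navon} estimate this value by
\[
S_k=\int_0^1 \widehat F_k(t)^k\,\bigl(1-\widehat F_k(t)\bigr)\,dt,
\]
where $\widehat F_k$ is the empirical distribution function of the first $k$ accuracies. Their main theorem says that $S_k$ is within $6\sqrt{(\log k)/k}$ of the expected gain with probability at least $1-1/\sqrt{k}$. Their argument has three parts:
\begin{itemize}
\item The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart} places the true distribution function in a band around $\widehat F_k$.
\item The expected gain is split according to whether the band is correct, and is then compared with two integrals built from the edges of the band.
\item A lemma estimates the gap between these integrals by linearizing a $k$-th power and maximizing the result.
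\end{itemize}

We give a proof that needs none of these parts. It keeps the estimator, the assumptions and the confidence level, and it gives a smaller error. It also closes a gap, since the lemma in the third part is false as stated (see the appendix).

\subsection{Proof overview}

The estimator and the gain are close because both are small. The estimator and the mean of the gain are each an average of values of the polynomial $x^k(1-x)$, and on $[0,1]$ this polynomial lies between $0$ and $1/k$. Markov's inequality then passes from the mean of the gain to its value given the first $k$ trials.

\section{Related work}

Tuning curves record the best accuracy as a function of the number of trials. \citet{dodge} estimate the mean curve by substituting the empirical distribution for the true one, and $S_k$ is an increment of that estimated curve. \citet{lourie} derive confidence bands for tuning curves from bands for the distribution function. We know of no proof of the theorem of \citet{navon} in the literature besides their own argument.

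Order statistics supply the facts that we use about the true gain, and these facts are classical. The integral formula for its mean is standard and also appears in \citet{navon}. By symmetry, this mean is $1/(k+1)$ times the expected gap between the two largest of $k+1$ samples, so its $O(1/k)$ size is well known. See \citet{lopez} for bounds on expected differences of order statistics. Our contribution is the observation that such a bound holds equally for the estimator, and that this already implies the theorem.

Stopping rules are the subject of the closest recent work. \citet{hays} bound the conditional gain from one more sample through the probability of improving on the current best. Their Lemma~3.2 controls this probability at all times simultaneously, using anytime-valid inference. That lemma does not concern $S_k$, and the theorem considered here needs only one fixed time, for which a first moment is enough.

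Our two supplementary results also use known ideas. Proposition~\ref{prop:tail} applies the tolerance limit argument of \citet{wilks}, and Section~\ref{sec:lower} applies the two-point method of \citet{lecam}. Both are proved in full, and the main proof uses neither.

\section{Preliminaries}

Let $h_1,h_2,\dots$ be i.i.d.\ hyperparameters and let $X_1,X_2,\dots\in[0,1]$ be the resulting i.i.d.\ accuracies. Their distribution function $F$ is arbitrary and may have atoms. Logarithms are natural. Write
\[
\widehat F_k(t)=\frac1k\sum_{i=1}^k \mathbf 1_{X_i\le t},\qquad
Y_k=\max_{i\le k}X_i,\qquad
\Delta_{k+1}=Y_{k+1}-Y_k .
\]

\begin{definition}
The \emph{conditional gain} and the \emph{mean gain} after $k$ trials are
\[
G_k=\E[\,\Delta_{k+1}\mid X_1,\dots,X_k\,]
\qquad\text{and}\qquad
g_k=\E[\,\Delta_{k+1}\,]=\E[\,G_k\,].
\]
\end{definition}

The statement in \citet{navon} averages over $h_{k+1}$ alone, which gives $G_k$. Their proof averages over all the trials, which gives $g_k$. We prove the theorem under both readings.

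\section{Estimator theorem}

The last sentence of the following theorem is the main theorem of \citet{navon}, with the error bounded in absolute value.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and let $X_1,\dots,X_{k+1}$ be i.i.d.\ with values in $[0,1]$. Then
\begin{align}
|g_k-S_k|&\le \frac1k &&\text{for every sample,}\label{eq:mean}\\
|G_k-S_k|&\le \frac1{\sqrt k} &&\text{with probability at least } 1-\frac1{\sqrt k}.\label{eq:cond}
\end{align}
In particular, with probability at least $1-1/\sqrt k$, both errors are at most $6\sqrt{(\log k)/k}$.
\end{theorem}

\section{Theorem development}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gain $\Delta_{k+1}$ is the length of the set of $t\in[0,1]$ for which $X_1,\dots,X_k\le t<X_{k+1}$. By independence, a given $t$ lies in this set with probability $F(t)^k(1-F(t))$. Integrating over $t$,
\[
g_k=\int_0^1 F(t)^k\,\bigl(1-F(t)\bigr)\,dt .
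\]
Lemma~\ref{lem:poly} below, at $x=F(t)$ and at $x=\widehat F_k(t)$, now gives
\begin{equation}\label{eq:small}
0\le g_k\le \frac1k\qquad\text{and}\qquad 0\le S_k\le\frac1k ,
\end{equation}
which proves \eqref{eq:mean}. Since $G_k$ is nonnegative with mean $g_k$, Markov's inequality gives
\[
P\bigl(G_k>1/\sqrt k\,\bigr)\le \sqrt k\,g_k\le 1/\sqrt k .
\]
Outside this event, $G_k$ and $S_k$ both lie in $[0,1/\sqrt k\,]$, which proves \eqref{eq:cond}. The last sentence of the theorem follows for $k\ge2$ because $6\sqrt{\log k}\ge1$. For $k=1$ it is trivial, as the required probability is $0$.
\end{proof}

\begin{lemma}\label{lem:poly}
If $0\le x\le1$, then $0\le x^k(1-x)\le 1/k$.
\end{lemma}
\begin{proof}
$0\le kx^k(1-x)\le(1+x+\dots+x^{k-1})(1-x)=1-x^k\le1$.
\end{proof}

This completes the proof of the main theorem. The remaining results determine how far its error bound can be lowered.

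\subsection{A sharper error bound}

Using a quantile in place of Markov's inequality improves the rate in \eqref{eq:cond}.

\begin{proposition}\label{prop:tail}
For every $0<\alpha<1$, with probability at least $1-\alpha$,
\[
|G_k-S_k|\le\frac{\max\{1,\ \log(1/\alpha)\}}{k}.
\]
\end{proposition}
\begin{proof}
Call the right-hand side $u$. By \eqref{eq:small} we have $S_k\in[0,u]$, so it suffices to show that $P(G_k>u)\le\alpha$. Since $G_k\le1$, we may assume $u<1$. Let $q$ be the least $t$ with $F(t)\ge1-u$, which exists by right continuity. Then
\[
P(X_1>q)\le u\qquad\text{and}\qquad P(X_1<q)\le1-u .
\]
From $\Delta_{k+1}\le\mathbf 1_{X_{k+1}>Y_k}$ we get $G_k\le 1-F(Y_k)$, and this is at most $u$ when $Y_k\ge q$. Hence
\[
P(G_k>u)\le P(Y_k<q)\le(1-u)^k\le e^{-ku}\le\alpha.\qedhere
\]
\end{proof}

\section{Lower bound}\label{sec:lower}

\citet{navon} also argue, through computations in a Gaussian model, that a mean absolute error of order $1/k$ cannot be avoided. We do not revisit their Gaussian inequalities. Instead we prove a worst-case bound of that order directly, for accuracies in $[0,1]$. An \emph{estimator} is any measurable real function $T$ of $X_1,\dots,X_k$.

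\begin{lemma}\label{lem:two}
For every estimator $T$ and every $0<p<1$, there is a distribution on $\{0,1\}$ under which
\[
P\bigl(|T-G_k|\ge p/2\bigr)\ge(1-p)^k,
\]
and there is one under which
\[
P\bigl(|T-g_k|\ge p(1-p)^k/2\bigr)\ge(1-p)^k .
\]
\end{lemma}
\begin{proof}
Compare the point mass at $0$ with the Bernoulli distribution of mean $p$. Under either one, the event $X_1=\dots=X_k=0$ has probability at least $(1-p)^k$, and on this event $T$ equals $a=T(0,\dots,0)$. On the same event, the first distribution has $G_k=g_k=0$, while the second has $G_k=p$ and $g_k=p(1-p)^k$. For any $c>0$, the number $a$ is at distance at least $c/2$ from one of $0$ and $c$. Apply this with $c=p$ and with $c=p(1-p)^k$.
\end{proof}

\begin{conclusion}
In the worst case over distributions on $[0,1]$:
\begin{enumerate}
\item The best possible mean absolute error has order $1/k$, both for $G_k$ and for $g_k$.
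\item For $k\ge2$, the best possible error bound for $G_k$ at confidence $1-1/\sqrt k$ has order $(\log k)/k$.
\end{enumerate}
The estimator $S_k$ attains both orders.
\end{conclusion}
\begin{proof}
Take $p=1/(k+1)$ in Lemma~\ref{lem:two}, so that $(1-p)^k=(1+1/k)^{-k}\ge1/e$. The worst-case mean absolute error of any estimator is then at least $1/(2e(k+1))$ for $G_k$ and at least $1/(2e^2(k+1))$ for $g_k$. By \eqref{eq:small}, the mean absolute error of $S_k$ is at most $g_k+\E[S_k]\le2/k$ in both cases.

Next take $p=(\log k)/(4k)$. Since $0<p<1/2$, we have $(1-p)^k>e^{-2kp}=1/\sqrt k$. So, for some distribution, $|T-G_k|\ge(\log k)/(8k)$ with probability greater than $1/\sqrt k$. Proposition~\ref{prop:tail} with $\alpha=1/\sqrt k$ gives the matching upper bound for $S_k$.
\end{proof}

\section{Conclusion}

The estimator theorem of Navon and Bronstein follows from the bound $x^k(1-x)\le1/k$ and Markov's inequality. The only property of the estimator that our upper bounds use is $0\le S_k\le1/k$, so they also hold for the constant estimator $0$. By the lower bound, no estimator improves on these worst-case rates. A better rate would therefore require assumptions on the distribution of the accuracies.

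\appendix
\section{Appendix: the lemma in the original argument}

The lemma in the section ``Theorem development'' of \citet{navon} asserts that
\[
\int_0^1\Bigl[(\widehat F_k+\epsilon)^k(1+\epsilon-\widehat F_k)
-(\widehat F_k-\epsilon)^k(1-\epsilon-\widehat F_k)\Bigr]dt
\le\Bigl(2+\frac2e\Bigr)\epsilon .
\]
If all the observed accuracies are $0$, then $\widehat F_k=1$ on $[0,1]$, and the left-hand side equals
\[
\epsilon\bigl[(1+\epsilon)^k+(1-\epsilon)^k\bigr]\ge\epsilon\bigl[2+k(k-1)\epsilon^2\bigr].
\]
Their proof takes $\epsilon^2=\log(2\sqrt{2k})/(2k)$. For this value, $k(k-1)\epsilon^2>2/e$ whenever $k\ge3$, so the asserted inequality fails. The linearization of the $k$-th power requires $k\epsilon$ to be small, whereas here $k\epsilon\to\infty$. Theorem~\ref{thm:main} shows that the theorem itself is nevertheless correct.

\end{document}
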